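\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,square]{natbib}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\bw}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\boldsymbol{\epsilon}}

\title{A Short Convergence Proof for Robust Regression\\ with an Iteratively Adjusted Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short convergence proof for CORALS, the robust regression algorithm of Fan, Ng and Hu \cite{FNH}. A single scalar recursion controls both loops of the algorithm, so the auxiliary corruption vector and the identifiability assumption of the original proof are no longer needed. The hypotheses of the convergence theorem involve subset smoothness constants. With the Gaussian constants used in \cite{FNH}, we prove the whole theorem, for every penalty matrix and with a smaller statistical error. With the smallest admissible constants, we show that the printed theorem is false, and we prove it with the necessary geometric factor restored. The same recursion raises the guaranteed breakdown point from $1\%$ to $1/12$.
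\end{abstract}

\section{Introduction}
A few corrupted responses can move a least-squares fit arbitrarily far. Robust least-squares regression therefore fits a linear model to $n$ samples while discarding $k$ of them. The largest fraction of corruptions under which an algorithm keeps a bounded error is called its breakdown point.

An oblivious adversarial attack (OAA) is chosen without seeing the data. In this setting the hard thresholding algorithm CRR of Bhatia et al.~\cite{BJKK} is consistent, and Suggala et al.~\cite{SBRJ} obtained consistency with a corrupted fraction tending to one.

An adaptive adversarial attack (AAA) may depend on the covariates, the true coefficient and the noise. Bhatia et al.~\cite{BJK} showed that thresholding tolerates a constant fraction of such corruptions. Pensia et al.~\cite{PJL} adapted the analysis of CRR to this setting, and Awasthi et al.~\cite{ADKS} obtained nearly optimal errors for iterative trimming. For $L_1$ regression with Gaussian covariates, Karmalkar and Price \cite{KP} identified a breakdown point of about $0.239$.

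Another line of work uses prior information. The TRIP algorithm of Fan et al.~\cite{FLH,FLW} adds a Gaussian prior to CRR. Fan, Ng and Hu \cite{FNH} obtained CORALS by calling TRIP repeatedly, each time centering the prior at the latest estimate. Their main result, \cite[Theorem 3]{FNH}, asserts that CORALS converges linearly up to a noise term. Their proof compares the inner iterates with a thresholded version of corruption plus noise, splits the difference into four terms, and needs an identifiability assumption to handle one of them. We know of no other proof.

In this paper we compare the iterates with the true corruption. This choice comes from the coarse analysis of CRR in \cite{BJKK} and \cite[Lemma 4.1]{PJL}, and it was used for a single call of TRIP in \cite{FLH,FLW}. We also use the sharp hard thresholding inequality of Shen and Li \cite{SL}, in the form given by Zhao and Luo \cite[Lemma 2.2]{ZL}, and reprove it by the exchange argument of Foucart \cite{Fou}. What we add is that these ideas yield one recursion for both loops, whose two coefficients are bounded by the two quantities in the hypotheses of \cite{FNH}.

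\textbf{Contribution:}
Theorem~\ref{thm:main} is the convergence theorem. It contains \cite[Theorem 3]{FNH} when the hypotheses are evaluated with that paper's Gaussian constants. For arbitrary admissible constants it needs one further condition, and Theorem~\ref{thm:counter} shows that the statement is false if this condition is simply deleted. Theorem~\ref{thm:bp} strengthens the breakdown guarantee of \cite[Theorem 4]{FNH}.

\textbf{Paper Organization:}
Section 2 fixes the model. Section 3 recalls the algorithm and states the recursion. Section 4 gives the theorems and compares them with \cite{FNH}, and Section 5 concludes. Appendix A contains routine Gaussian estimates, Appendix B the convergence proof, and Appendix C the counterexample.

\section{Problem Formulation}
We observe $X=[\bx_1,\dots,\bx_n]\in\mathbb{R}^{d\times n}$ and
\[
\by=X^T\bw^*+\bb^*+\be .
\]
The entries of $X$ are independent standard normal variables, and $\be\sim\mathcal N(0,\sigma^2I)$ is independent of $X$. The corruption $\bb^*$ has $k^*$ nonzero entries and may depend on everything else. The algorithm is given an integer $k\ge1$ with $k^*\le k\le n/2$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $X_S$, $\bv_S$ for the restrictions to the indices in $S\subseteq[n]$.

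\begin{definition}[SSC and SSS Constants \cite{BJK}]
The subset strong convexity constant at level $n$ and the subset strong smoothness constant at level $j$ are
\[
\lambda_n=\lambda_{\min}(XX^T),\qquad \Lambda_j=\max_{|S|\le j}\|X_S\|^2 .
\]
\end{definition}

In \cite{FNH}, any lower bound for $\lambda_n$ and any upper bound for $\Lambda_j$ is admissible. The exact values make the hypotheses below weakest, so our positive results cover every admissible choice. Note that $\Lambda_k\le\Lambda_{2k}\le2\Lambda_k$. We also put
\[
\ell=\frac{\Lambda_{2k}}{\lambda_n},\qquad
N=\max_{|S|\le k}\|\be_S\|,\qquad
\phi=\frac{1+\sqrt5}{2}.
\]

\section{Methodology}
\subsection{The CORALS Iteration}
\begin{definition}[Hard Thresholding]
The operator $HT_k$ keeps $k$ entries of largest magnitude, with ties broken arbitrarily, and sets the other entries to zero.
\end{definition}

Fix a positive semi-definite penalty matrix $M$ and a tolerance $\varepsilon>0$. CORALS starts from $\bw^0=(XX^T)^{-1}X\by$. Given $\bw^t$, it calls TRIP, which starts from $\bb^0=\mathbf 0$ and repeats
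\begin{equation}\label{eq:trip}
\bu^s=(XX^T+M)^{-1}\big[X(\by-\bb^s)+M\bw^t\big],\qquad
\bb^{s+1}=HT_k(\by-X^T\bu^s).
\end{equation}
The stopping test of TRIP is $\|\bb^s-\bb^{s-1}\|\le\varepsilon$. If the call ends at step $s$, the next estimate is $\bw^{t+1}=(XX^T)^{-1}X(\by-\bb^s)$. We write
\[
m=\lambda_{\max}(M),\qquad \mu=\lambda_{\min}(XX^T+M),
\qquad\text{so that}\qquad \lambda_n\le\mu\le\lambda_n+m .
\]

\subsection{One Recursion for Both Loops}
Both $\bu^s$ and $\bw^{t+1}$ depend on $\bb^s$ only through $X(\by-\bb^s)$. It is therefore enough to measure the error of this one vector. In the $t^{th}$ call of TRIP, put
\[
e_t=\|\bw^t-\bw^*\|,\qquad r_s=\frac{\|X(\bb^*+\be-\bb^s)\|}{\lambda_n}.
\]

\begin{lemma}\label{lem:step}
If the call ends at step $s$, then $e_{t+1}\le r_s$. Moreover, at every step,
\begin{equation}\label{eq:step}
r_{s+1}\le \phi\ell\,\frac{\lambda_n r_s+m e_t}{\mu}
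+\frac{\phi\sqrt{2\Lambda_{2k}}\,N+\|X\be\|}{\lambda_n}.
\end{equation}
\end{lemma}

Convergence follows as soon as the coefficients of $r_s$ and $e_t$ have a sum below one.

\section{Theoretical Analysis}
The hypotheses of \cite[Theorem 3]{FNH} are
\begin{equation}\label{eq:hyp}
\eta:=\frac{2\Lambda_{2k}}{\mu}<1,\qquad
\rho:=\frac{2\sqrt{\Lambda_n}\,(\sqrt{\Lambda_{2k}}+\gamma\sqrt{\Lambda_k})\,m}{\lambda_n\mu}<1,
\end{equation}
where $\gamma>0$, together with the following two assumptions.

\begin{assumption}\label{as:1}
In each call of TRIP that is made,
$N\le\gamma\max_{|S|\le k}\|X_S^T(XX^T+M)^{-1}M(\bw^*-\bw^t)\|$.
\end{assumption}

\begin{assumption}\label{as:2}
Only $o(n)$ indices of the support of $\bb^*$ lie outside the support of $HT_k(\bb^*+\be)$.
\end{assumption}

Its conclusion is that, with probability at least $1-\delta$,
\begin{equation}\label{eq:orig}
\|\bw^t-\bw^*\|\le\varepsilon+O\Big(\sigma\sqrt{\tfrac dn\log\tfrac d\delta}\Big)+\frac1\gamma O(\sigma)
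\end{equation}
after $O(\log(e_0/\varepsilon))$ calls of $O(\log(\|\bb^*\|/\varepsilon))$ steps each. The original proof treats $\lambda_n$ and $\Lambda_n$ as being of order $n$. We state explicitly the sample size condition that this presupposes.

\begin{theorem}\label{thm:main}
There are absolute constants $C_0,C$ with the following property. Let $0<\delta\le1/2$, $D=d+\log(1/\delta)$ and $n\ge C_0D$. With probability at least $1-\delta$, the following holds for all $\bb^*$, $M$, $\gamma$ and $\varepsilon$. Assume \eqref{eq:hyp} and at least one of
\[
\text{\rm(A)}\quad k\le n/50,\qquad\qquad \text{\rm(B)}\quad \eta+\rho\le1 .
\]
Let each call of TRIP end by its stopping test or after at least $S_0=50\log(\|\bb^*\|/\varepsilon)$ steps. Then, after $t\ge T_0=50\log(2e_0/\varepsilon)$ calls,
\begin{equation}\label{eq:main}
\|\bw^t-\bw^*\|\le\varepsilon+C\sigma\sqrt{\frac Dn}+C\sigma\min\Big\{1,\frac{\mu}{\gamma m}\Big\}.
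\end{equation}
If Assumption~\ref{as:1} holds, the last term can be omitted.
\end{theorem}

The minimum is read as $1$ when $m=0$. Since $D=O(d\log(d/\delta))$, the theorem gives \eqref{eq:orig} under Assumption~\ref{as:1} for every $M$. For penalties of order $n$, the scale used in \cite{FNH}, we have $\mu/m=O(1)$, and \eqref{eq:orig} holds even without Assumption~\ref{as:1}. Assumption~\ref{as:2} is never used. The two alternatives correspond to the two ways of reading \eqref{eq:hyp}.

\textbf{Condition (A) is automatic for the Gaussian constants of \cite{FNH}.}
The SSS constant used there at level $j$ is at least $j(1+3e\sqrt{6\log(en/j)})$, which increases with $j\le n$. If $k>n/50$, its value at $j=2k$ exceeds $1.6n$, and hence exceeds $\lambda_n$ by Lemma~\ref{lem:gauss}(a) below. With this constant in place of $\Lambda_{2k}$, the first inequality of \eqref{eq:hyp} forces $\mu>2\lambda_n$. Then $m\ge\mu-\lambda_n>\mu/2$, and the second inequality fails. Thus, for these constants, Theorem~\ref{thm:main} contains the whole of \cite[Theorem 3]{FNH}.

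\textbf{Condition (B) is what the original argument requires in general.}
The proof of \cite[Theorem 2]{FNH} passes from a recursion of the form $a_{s+1}\le\eta a_s+B$ to the bound $a_s\le\varepsilon+B$, omitting the factor $1/(1-\eta)$ on $B$. With this factor restored, the outer contraction ratio is $\rho/(1-\eta)$, which is below one exactly when $\eta+\rho<1$.

For scalar penalties, the recursion gives a wider range with no reference to \eqref{eq:hyp}.

\begin{theorem}\label{thm:bp}
Let $n\ge C_0D$ and $k\le n/12$. With probability at least $1-\delta$, for all $\bb^*$ and all $M=\tau I$ with $\tau\ge0$, the iteration counts of Theorem~\ref{thm:main} give $\|\bw^t-\bw^*\|\le\varepsilon+C\sigma$.
\end{theorem}

This contains the guarantee of $1\%$ at $\tau=0.049n$ and $\gamma=1$ in \cite[Theorem 4]{FNH}. Finally, with the exact SSS constants, \eqref{eq:hyp} and the two assumptions do not imply \eqref{eq:orig}.

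\begin{theorem}\label{thm:counter}
Let $d=1$, $w^*=0$ and $n=8k$. With probability tending to one as $k\to\infty$, for every sufficiently large $R$ there is a corruption with $k^*=k-1$ such that $w^t=R$ for all $t\ge0$ and all $M\ge0$. For $M=0.46n$ and $\gamma=1$, this example satisfies \eqref{eq:hyp} and Assumptions~\ref{as:1} and~\ref{as:2}.
\end{theorem}

\section{Conclusion}
The convergence of CORALS follows from one thresholding inequality and one scalar recursion. For $M=\tau I$, the breakdown point under AAAs, taken in the worst case over the dimension, lies between $1/12$ and $1/8$. Neither bound depends on $\tau$, and $\tau=0$ is CRR. Our results therefore leave open both the exact breakdown point and whether the prior improves it in the worst case.

\appendix
\section{SSC/SSS Guarantees}
We use three standard facts \cite[Proposition 5.34, Corollary 5.35, Lemma 5.2]{Ver}, valid for all $x,\xi>0$.
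\begin{itemize}
\item[(G1)] If $f$ is $1$-Lipschitz and $\bg$ is a standard normal vector, then $\mathbb P(f(\bg)>\mathbb Ef(\bg)+x)\le e^{-x^2/2}$.
\item[(G2)] For $n\ge d$, all singular values of $X$ are within $\sqrt d+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$.
\item[(G3)] The unit sphere of $\mathbb R^d$ has a $\xi$-net with at most $(1+2/\xi)^d$ points.
\end{itemize}
Below, $Z$ is a standard normal variable and $p$ is its density.

\begin{lemma}\label{lem:gauss}
If $C_0$ is large enough and $n\ge C_0D$, then with probability at least $1-\delta$:
\begin{itemize}
\item[\rm(a)] $0.999\sqrt n\le\sqrt{\lambda_n}\le1.001\sqrt n$;
\item[\rm(b)] $N\le\|\be\|\le2\sigma\sqrt n$ and $\|X\be\|\le5\sigma\sqrt{nD}$;
\item[\rm(c)] $\ell\le1/4$ if $k\le n/50$, and $\ell\le3/5$ if $k\le n/12$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from (G2), and the bound on $\|\be\|$ from (G1). Given $\be$, the vector $X\be$ has law $\mathcal N(0,\|\be\|^2I_d)$. By (G1), with probability at least $1-\delta/2$ its norm is at most $\|\be\|(\sqrt d+\sqrt{2\log(2/\delta)})\le\|\be\|\sqrt{5D}$. This gives (b).

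For (c), the norm $f(\bg)=\max_{|S|\le2k}\|\bg_S\|$ is $1$-Lipschitz, and for every $\theta\ge0$,
\[
f(\bg)^2\le2k\theta+\sum_{i=1}^n(g_i^2-\theta)_+,\qquad
\mathbb E(Z^2-\theta)_+=2\sqrt\theta\,p(\sqrt\theta)-(\theta-1)\mathbb P(Z^2>\theta).
\]
The last expression is below $0.08$ for $\theta=4$ and below $0.26$ for $\theta=2$. Hence $\mathbb Ef(\bg)\le\kappa\sqrt n$, with $\kappa=0.49$ if $k\le n/50$ and $\kappa=0.771$ if $k\le n/12$. By (G1) and (G3), $f(X^T\bv)\le(\kappa+0.001)\sqrt n$ for all $\bv$ in a $0.001$-net, except with probability $2001^d\exp(-10^{-6}n/2)$. Therefore
\[
\sqrt{\Lambda_{2k}}=\max_{\|\bv\|=1}f(X^T\bv)\le(\kappa+0.001)\sqrt n+0.001\sqrt{\Lambda_{2k}} .
\]
With (a), this gives $\sqrt\ell\le(\kappa+0.001)/0.999^2$, which implies (c). For large $C_0$, the failure probabilities other than the one for $X\be$ sum to at most $\delta/2$.
\end{proof}

\section{Proofs for CORALS}
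\begin{lemma}[\cite{SL,ZL}]\label{lem:ht}
For every $\bv\in\mathbb R^n$, we have $\|HT_k(\bb^*+\bv)-\bb^*\|\le\phi\max_{|I|\le2k}\|\bv_I\|$.
\end{lemma}

\begin{proof}
Let $S$ be the set of $k$ indices that are kept, and let $S^*$ be a set of size $k$ containing the support of $\bb^*$. The sets $A=S^*\setminus S$ and $B=S\setminus S^*$ have the same size, so
$\|(\bb^*+\bv)_A\|\le\|(\bb^*+\bv)_B\|=\|\bv_B\|$.
Thus $\|\bb^*_A\|\le\|\bv_A\|+\|\bv_B\|$. The error equals $\bv$ on $S$, equals $-\bb^*$ on $A$, and vanishes elsewhere. Its squared norm is therefore at most
\[
\|\bv_{S\cap S^*}\|^2+\|\bv_B\|^2+(\|\bv_A\|+\|\bv_B\|)^2\le\phi^2\|\bv_{S\cup S^*}\|^2,
\]
because $\left(\begin{smallmatrix}0&1\\1&1\end{smallmatrix}\right)$ has operator norm $\phi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Substituting the model into the updates gives
\begin{align*}
\bw^{t+1}-\bw^*&=(XX^T)^{-1}X(\bb^*+\be-\bb^s),\\
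\bu^s-\bw^*&=(XX^T+M)^{-1}\big[X(\bb^*+\be-\bb^s)+M(\bw^t-\bw^*)\big].
\end{align*}
So $e_{t+1}\le r_s$ at the last step, and $\|\bu^s-\bw^*\|\le(\lambda_nr_s+me_t)/\mu$ at every step. Applying Lemma~\ref{lem:ht} to \eqref{eq:trip} with $\bv=X^T(\bw^*-\bu^s)+\be$, we obtain
\[
\|\bb^{s+1}-\bb^*\|\le\phi\Big(\sqrt{\Lambda_{2k}}\,\frac{\lambda_nr_s+me_t}{\mu}+\sqrt2\,N\Big).
\]
Since $\bb^{s+1}-\bb^*$ is $2k$-sparse, $\lambda_nr_{s+1}\le\sqrt{\Lambda_{2k}}\,\|\bb^{s+1}-\bb^*\|+\|X\be\|$, and \eqref{eq:step} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on the event of Lemma~\ref{lem:gauss}, which involves only $X$ and $\be$, and take $C_0$ large enough that $\sqrt{\lambda_n}\ge100$.

\emph{Step 1: the coefficients.}
Put $\Delta=0$ if Assumption~\ref{as:1} holds, and $\Delta=N$ otherwise. In both cases $N\le\gamma\sqrt{\Lambda_k}\,me_t/\mu+\Delta$. Inserting this into \eqref{eq:step} and using $\lambda_n\le\Lambda_n$ gives
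\begin{equation}\label{eq:rec}
r_{s+1}\le ar_s+ce_t+\nu,
\end{equation}
where
\[
a=\frac\phi2\,\eta,\qquad c=\frac\phi2\sqrt{2\ell}\,\rho,\qquad
\nu=\frac{\|X\be\|+\phi\sqrt{2\Lambda_{2k}}\,\Delta}{\lambda_n}.
\]
Under (A), $\eta\le2\ell\le\frac12$, so $a+c\le\frac\phi2\big(\frac12+\frac1{\sqrt2}\big)<0.98$. Under (B), the bounds $\mu\le\lambda_n+m$ and $\Lambda_{2k}\le\Lambda_n$ give
\[
2\ell\le\frac{2\Lambda_{2k}(\lambda_n+m)}{\lambda_n\mu}\le\eta+\rho\le1,
\]
so $a+c\le\phi/2$. In either case, $a+c\le0.98$ and $\ell\le1$.

\emph{Step 2: summation.}
We claim that the last step $s$ of each call satisfies
\begin{equation}\label{eq:outer}
e_{t+1}\le r_s\le\frac{ce_t+\nu+\varepsilon/\sqrt{\lambda_n}}{1-a}.
\end{equation}
If $s\ge S_0$, iterate \eqref{eq:rec} from $r_0\le\|\bb^*\|/\sqrt{\lambda_n}+\nu$ and use $a^s\|\bb^*\|\le\varepsilon$. If the stopping test ends the call, then $r_{s-1}\le r_s+\varepsilon/\sqrt{\lambda_n}$, and one application of \eqref{eq:rec} gives \eqref{eq:outer}. Now $c/(1-a)\le a+c\le0.98$ and $1/(1-a-c)\le50$. Iterating \eqref{eq:outer}, we find that for $t\ge T_0$,
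\[
e_t\le0.98^te_0+50\big(\nu+\varepsilon/\sqrt{\lambda_n}\big)\le\varepsilon+50\nu .
\]

\emph{Step 3: the noise.}
By Lemma~\ref{lem:gauss}, the first term of $\nu$ is $O(\sigma\sqrt{D/n})$. The second term vanishes under Assumption~\ref{as:1}, and is $O(\sigma\sqrt{\Lambda_k/\lambda_n})$ in any case. Finally, $\sqrt{\Lambda_k/\lambda_n}$ is at most $1$ because $\ell\le1$, and at most $\mu/(2\gamma m)$ because $\rho<1$. This proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bp}]
Here $\mu=\lambda_n+m$. Thus \eqref{eq:step} already has the form \eqref{eq:rec}, with $a=\phi\ell\lambda_n/\mu$, $c=\phi\ell m/\mu$ and $\Delta=N$. By Lemma~\ref{lem:gauss}, $a+c=\phi\ell\le3\phi/5<0.98$ and $\nu=O(\sigma)$. Step 2 above completes the proof.
\end{proof}

\section{A Counterexample for the Exact SSS Constants}
This appendix is not used in the convergence proof. As in the lower bound of \cite{KP} and the experiments of \cite{FNH}, the attack targets the largest covariates.

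\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Relabel the samples so that $|x_1|>\dots>|x_n|>0$. Define $q_1\approx1.5341$ and $q_2\approx1.1503$ by $\mathbb P(|Z|>q_j)=j/8$. By the convergence of sample quantiles and the law of large numbers, the following limits hold in probability:
\begin{gather*}
\frac{\lambda_n}{n}=\frac{\Lambda_n}{n}\to1,\qquad
\frac{x_1^2}{n}\to0,\qquad |x_{2k-2}|\to q_2,\qquad
\frac1n\sum_{i=2}^{k-1}|x_i|\to2p(q_1)\approx0.2460,\\
\frac{\Lambda_k}{n}\to L_1:=\frac18+2q_1p(q_1)\approx0.5023,\qquad
\frac{\Lambda_{2k}}{n}\to L_2:=\frac14+2q_2p(q_2)\approx0.7236 .
\end{gather*}
We have $(1-L_2)/(2p(q_1))<1.13<q_2$ and $L_2>L_1$. Hence, with probability tending to one,
\begin{equation}\label{eq:gap}
\frac{\sum_{i\ge2k-1}x_i^2}{\sum_{i=2}^{k-1}|x_i|}<|x_{2k-2}|,
\qquad \sum_{i=k}^{2k-2}x_i^2>2x_1^2 .
\end{equation}
Fix $X$ satisfying \eqref{eq:gap}, and fix $\be$.

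We corrupt the first $k-1$ responses by prescribing their residuals $z_i=y_i-Rx_i$. The clean residuals are $z_i=\epsilon_i-Rx_i$ for $i\ge k$. Set
\[
z_1=-\frac1{x_1}\sum_{i=k}^{2k-2}x_iz_i,\qquad
z_j=-\operatorname{sign}(x_j)\,\frac{\sum_{i\ge2k-1}x_iz_i}{\sum_{i=2}^{k-1}|x_i|}
\quad(2\le j\le k-1).
\]
Let $T=\{1\}\cup\{k,\dots,2k-2\}$, a set of size $k$. By construction, $\sum_{i\in T}x_iz_i=\sum_{i\notin T}x_iz_i=0$. By \eqref{eq:gap}, the limit of $|z_i|/R$ as $R\to\infty$ is at least $|x_{2k-2}|$ for $i\in T$, and strictly smaller than $|x_{2k-2}|$ for $i\notin T$. So for large $R$, thresholding $\bz$ keeps exactly $T$, and
\[
X\bz=0,\qquad X\,HT_k(\bz)=0 .
\]
The first identity gives $w^0=R$. If $w^t=R$, induction in \eqref{eq:trip} gives $u^s=R$ and $\bb^{s+1}=HT_k(\bz)$ for all $s$, whatever $M$ is. Hence $w^{t+1}=R$.

Now take $M=0.46n$ and $\gamma=1$. In probability,
\[
\eta\to\frac{2L_2}{1.46}<0.992,\qquad
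\rho\to\frac{0.92\,(\sqrt{L_2}+\sqrt{L_1})}{1.46}<0.984,
\]
so \eqref{eq:hyp} holds with probability tending to one. The right side of Assumption~\ref{as:1} is a fixed positive multiple of $R$, so that assumption holds for large $R$. Finally, for $i<k$, the ratio $|b_i^*|/R=|Rx_i+z_i-\epsilon_i|/R$ has a positive limit. For $i=1$ this follows from \eqref{eq:gap}, and for $i\ge2$ it holds because $z_i$ eventually has the sign of $x_i$. Thus, for large $R$, we have $k^*=k-1$ and $HT_k(\bb^*+\be)$ keeps the whole support of $\bb^*$, which gives Assumption~\ref{as:2}.
\end{proof}

\end{document}
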